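# Satisfiability vs. Finite Satisfiability under a Single Horn Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michaliszyn, Otop and Witkowski found a universal first-order frame condition over which global modal satisfiability is decidable, while its finite version is not. We show that with two accessibility relations one equality-free Horn clause is enough. Over the frames satisfying $R_aR_aR_aR_bR_aR_bR_a\subseteq R_a$, global satisfiability is 2ExpTime-complete and finite global satisfiability is r.e.-complete. Two relations are necessary, by known decidability results. For one relation we give an equality-free universal sentence, not Horn, with the same complexities in both the local and the global case. Its frames are defined by a Sahlqvist formula. Hence a finitely axiomatizable canonical modal logic can be decidable although the logic of its finite frames is not recursively enumerable.

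## 1 Introduction

An elementary modal logic is modal logic interpreted over the frames that satisfy a fixed first-order sentence. Each such sentence gives four decision problems: a formula may be required to hold in one world or in all of them, and the model may be arbitrary or finite. These problems can be undecidable for universal sentences [8]. Moreover, no algorithm recognizes the universal sentences with decidable local satisfiability [14].

Many familiar frame conditions are universal Horn sentences. The simplest are *chain clauses*, which say that a composition of relations is included in a relation. Transitivity is an example. Chain clauses define grammar logics [5], and they appear in description logics as complex role inclusions.

With one accessibility relation, all four problems are decidable for every equality-free universal Horn sentence [16]. They are also decidable for every universal sentence that implies transitivity [15]. With two relations, there are Horn sentences for which all four are undecidable [13, 16].

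Michaliszyn, Otop and Witkowski [17] showed that, for universal sentences, either of global satisfiability and finite global satisfiability can be decidable without the other. Their decidable but finitely undecidable example contains a switch. Worlds with at least seven successors are made transitive, so in the finite models of a suitable modal formula one of them is reflexive. The presence of such a world then turns on a grid axiom throughout the frame. The sentence uses equality and is not Horn. Its class of frames is not closed under disjoint unions, so it is not modally definable.

### 1.1 Our contribution and related work

We ask how simple a frame condition can be and still give a decidable logic that is finitely undecidable. Let $\Gamma$ be the chain clause
$$x_0R_ax_1\wedge x_1R_ax_2\wedge x_2R_ax_3\wedge x_3R_bx_4\wedge x_4R_ax_5\wedge x_5R_bx_6\wedge x_6R_ax_7\ \Rightarrow\ x_0R_ax_7 .$$

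**Theorem 1.** *For bimodal logic over the frames satisfying $\Gamma$, global satisfiability is 2ExpTime-complete and finite global satisfiability is r.e.-complete.*

Among equality-free Horn conditions this is optimal in the number of clauses and, by [16], in the number of relations. Four more Horn clauses give the same result for local satisfiability (Proposition 14). With one relation the Horn form must be given up, but modal definability can be kept.

**Theorem 2.** *There is an equality-free universal sentence $\Phi$ over one binary relation such that:*

1. *the frames satisfying $\Phi$ are exactly those validating a certain Sahlqvist formula $\alpha$;*
2. *local and global satisfiability over these frames are 2ExpTime-complete;*
3. *finite local and finite global satisfiability over these frames are r.e.-complete.*

*In particular, the normal logic $\mathbf K\oplus\alpha$ is canonical and decidable, but the set of formulas valid in its finite frames is not recursively enumerable.*

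Gorbunov [6] constructed a decidable normal logic that is finitely undecidable, using the non-elementary Gödel–Löb axiom. The class in [17] is elementary, but it is not the class of frames of a logic. Theorem 2 has both properties. It also gives positive answers to three questions of [17]:

- Question 2, on local satisfiability;
- Question 3, on equality, for this direction of the separation;
- Question 4, on decidable NExpTime-hard logics, for unrestricted local and global satisfiability.

We do not treat the opposite direction of the separation.

Several of our tools are known. Kracht [10] encoded word rewriting by modal axioms. Pushdown methods give 2ExpTime-completeness of dynamic logic with recursive programs [11], and our complexity bounds follow the usual patterns for pushdown games [19]. Reflexivity serves as a marker in [8, 14, 16]. To pass from global to local satisfiability we use a spy point [2], obtained by selective transitivity as in [17].

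Finiteness is known to cause undecidability in neighbouring problems. These include regular separability of visibly pushdown languages [9], finite-state strategies in pushdown games [12], and path functional dependencies [18]. There the languages, games or dependencies are part of the input, whereas our clause is fixed. Our main new step is Lemma 6, which shows that finiteness alone makes this clause produce a grid. Like the proof in [9], it uses the periodicity of maps on a finite set.

Section 2 fixes notation. Sections 3 and 4 prove the two theorems, and Section 5 closes with the local Horn variant and open questions.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. A *frame* is a nonempty set of worlds with a binary relation $R_c$ for each $c\in\Sigma$. A *structure* is a frame with a valuation. Modal formulas are built from variables using $\neg$, $\wedge$ and the boxes $[c]$. The other connectives and the diamonds $\langle c\rangle$ are abbreviations. For one relation we write $R$, $\Box$ and $\Diamond$.

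For a word $u=c_1\dots c_k$, we write $xR_uy$ if a path labelled $u$ leads from $x$ to $y$. Paths may repeat worlds. We put $[u]=[c_1]\dots[c_k]$, and similarly for $\langle u\rangle$. Universal quantifiers in frame conditions are omitted.

A pair $(\varphi,\psi)$ is *satisfiable* over a class of frames if, in some structure based on one of them, $\varphi$ holds everywhere and $\psi$ holds somewhere. *Global* satisfiability is the case $\psi=\top$, and *local* satisfiability is the case $\varphi=\top$. The *finite* versions ask for a finite structure. For a fixed first-order frame condition they are recursively enumerable, so only their hardness needs proof.

Given the input formulas, a *type* is a set $s$ of their subformulas that respects $\neg$ and $\wedge$. We put $s/c=\{\chi : [c]\chi\in s\}$. Our upper bounds hold even when the input is measured by its number of distinct subformulas.

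### 2.1 Domino systems and pushdown games

A *domino system* $\mathcal D=(D,D_H,D_V)$ consists of a finite set and two binary relations on it. It *tiles a torus* if, for some $m\ge1$, there is a map $t:\mathbb Z_m^2\to D$ with $(t(i,j),t(i+1,j))\in D_H$ and $(t(i,j),t(i,j+1))\in D_V$ for all $i,j$.

**Theorem 3** ([7], see also [3])**.** *Deciding whether a domino system tiles a torus is r.e.-complete.*

A *pushdown safety game* is played on the configurations of a pushdown automaton whose control states are divided between two players. A player who cannot move loses, and the first player wins all infinite plays.

**Theorem 4** ([19])**.** *The winner of a pushdown safety game can be computed in time exponential in the size of the automaton.*

We also use the fact that alternating exponential space equals 2ExpTime [4].

## 3 Horn clause that is decidable but finitely undecidable

We begin with the intuition. Suppose that $X$ and $Y$ are functions and the composition $XXYY$ is the identity. On an infinite set this is only a cancellation rule, which a stack can track. On a finite set it forces $X$ and $Y$ to be permutations with $X^2=Y^{-2}$. They then generate an action of the Klein bottle group, which contains $\mathbb Z^2$.

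A chain clause cannot say that a path returns to the same world. With a modal formula it can say that the path returns to the same *colour*, and this turns out to be enough.

### 3.1 The formula

Fix an alphabet $\Sigma$ containing $a$. A *token* is a word whose only occurrence of $a$ is its last letter. Fix two distinct tokens $X$ and $Y$, and let $\Gamma_{X,Y}$ be the clause
$$R_{aXXYY}\subseteq R_a .$$
For $X=a$ and $Y=ba$ this is $\Gamma$. We prove the bounds of Theorem 1 for every choice of $\Sigma$, $X$ and $Y$, since Section 4 needs a different one.

Every word factors uniquely into tokens followed by an $a$-free word. So we may identify words over $\{X,Y\}$ with words over $\Sigma$. Such a word is *balanced* if it arises from the empty word by repeatedly inserting $XXYY$ between two tokens or at either end. Inserting a balanced word into a balanced word in this way gives a balanced word.

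Consider a tree with edges labelled by $\Sigma$. Its *closure* is obtained by adding an $a$-edge from $x$ to $y$ whenever the tree path from $x$ to $y$ is labelled $ad$ with $d$ balanced.

**Lemma 5.**

1. *In every frame satisfying $\Gamma_{X,Y}$ we have $R_{ad}\subseteq R_a$ for all balanced $d$.*
2. *The closure of any tree satisfies $\Gamma_{X,Y}$.*

*Proof.* (1) In $ad$, the last inserted copy of $XXYY$ is preceded by $a$. The clause removes it, and we conclude by induction.

(2) A path labelled $aXXYY$ in the closure comes from a tree path labelled $a\,d_0Xd_1Xd_2Yd_3Yd_4$ with all $d_i$ balanced. The part after the first $a$ is balanced. ∎

We will build frames from graphs whose edges are labelled $X$ or $Y$. The *subdivision* of such a graph replaces each edge by a path with that label through fresh *inner* worlds. The original vertices are called *nodes*. Every $a$-edge of a subdivision ends in a node. Every path that starts in a node and is labelled by a token is one of the inserted paths.

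### 3.2 The undecidability

Put
$$Z=XXY,\qquad H=XX,\qquad V=XZ .$$
A word is *open* if it is a product of copies of $X$ and $Z$. The words $H$ and $V$ will be the horizontal and vertical steps of the grid. They need not commute as maps, but from a suitable starting point no colour can detect this.

**Lemma 6.** *Let $\{X,Y\}^*$ act on the right on a finite nonempty set $S$. Let $f$ be a function on $S$ such that $f(x\cdot d)=f(x)$ for all $x\in S$ and all balanced $d$. Then there is $x_0\in S$ such that, for all open words $u$ and $v$,*
$$f(x_0\cdot uHVv)=f(x_0\cdot uVHv).$$

*Proof.* For open words $u,u'$, write $u\sim u'$ if there is a word $w$ for which both $uw$ and $u'w$ are balanced. If $w$ witnesses $u\sim u'$ and $z$ witnesses $v\sim v'$, then $zw$ witnesses $uv\sim u'v'$. Since $X\cdot XYY$ and $Z\cdot Y$ are balanced, it follows that $u\sim u$ for every open $u$. Moreover,
$$XX\sim ZZ,$$
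because both $XX\cdot YY$ and $ZZ\cdot YY=XXY(XXYY)Y$ are balanced.

Choose an open word $e$ for which $S_0=S\cdot e$ is as small as possible, and take any $x_0\in S_0$. For open $u$, the set $S_0\cdot ue=S\cdot eue$ is contained in $S_0$ and is not smaller than it. So $ue$ permutes $S_0$, and $(ue)^k$ fixes $x_0$ for $k=|S_0|!$.

We claim that $u\sim u'$ implies $f(x_0\cdot u)=f(x_0\cdot u')$. Put $g=e(ue)^{k-1}$ and $g'=e(u'e)^{k-1}$. Then $x_0\cdot ug=x_0=x_0\cdot u'g'$. Also $g\sim g'$, say with witness $w$. As $gw$ and $g'w$ are balanced,
$$f(x_0\cdot u)=f(x_0\cdot ugw)=f(x_0\cdot w)=f(x_0\cdot u'g'w)=f(x_0\cdot u').$$

The lemma follows by applying the claim twice, along
$$uHVv=uX(XX)Zv\ \sim\ uXZZZv\ \sim\ uXZ(XX)v=uVHv.\qquad∎$$

Given a domino system $\mathcal D$, take a variable $p_\gamma$ for each *colour* $\gamma\in D\cup\{*\}$, where $*\notin D$. Let $\lambda^{\mathcal D}$ be the conjunction of the following formulas.

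- **(i)** Exactly one $p_\gamma$ holds.
- **(ii)** $\bigvee_u\langle u\rangle\top$, where $u$ ranges over the nonempty suffixes of $X$ and $Y$.
- **(iii)** $[a]\big(\langle X\rangle\top\wedge\langle Y\rangle\top\wedge(p_*\to[X]\neg p_*)\big)$.
- **(iv)** $\langle a\rangle p_\gamma\to[a]p_\gamma$, for each colour $\gamma$.
- **(v)** $p_\gamma\to\big([H]\bigvee_{(\gamma,\gamma')\in D_H}p_{\gamma'}\big)\wedge\big([V]\bigvee_{(\gamma,\gamma')\in D_V}p_{\gamma'}\big)$, for each $\gamma\in D$.

**Lemma 7.** *$\mathcal D$ tiles a torus if and only if $\lambda^{\mathcal D}$ holds globally in a finite structure satisfying $\Gamma_{X,Y}$.*

*Proof.* ($\Rightarrow$) Let $t$ tile $\mathbb Z_m^2$. Take the subdivision of the graph on $\mathbb Z_m^2\times\{0,1\}$ with the edges
$$(i,j,0)\xrightarrow{X}(i,j,1),\qquad (i,j,1)\xrightarrow{X}(i+1,j,0),$$
$$(i,j,0)\xrightarrow{Y}(i,j-1,1),\qquad (i,j,1)\xrightarrow{Y}(i-1,j+1,0).$$
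The word $XX$ adds one to the first coordinate, and $YY$ subtracts one. So $XXYY$ leads from each node only to itself. Since $a$-edges end in nodes, $\Gamma_{X,Y}$ holds.

Give $(i,j,0)$ the colour $t(i,j)$, and give all other worlds the colour $*$. Then (i)–(iii) hold. Each world has at most one $a$-successor, which gives (iv). From $(i,j,0)$, the word $H$ leads to $(i+1,j,0)$ and $V=XXXY$ leads to $(i,j+1,0)$. This gives (v).

($\Leftarrow$) Let $S$ be the set of worlds that have an $a$-predecessor. It is nonempty by (ii). Using (iii), choose for each $x\in S$ an $R_X$-successor $x\cdot X$ and an $R_Y$-successor $x\cdot Y$. Both lie in $S$. Let $f(x)$ be the colour of $x$.

If $yR_ax$ and $d$ is balanced, then $yR_a(x\cdot d)$ by Lemma 5. Hence $f(x\cdot d)=f(x)$ by (iv). Take $x_0$ from Lemma 6. By (iii), one of $x_0$ and $x_0\cdot X$ has its colour in $D$. Call it $x_1$, and put
$$t(i,j)=f(x_1\cdot H^iV^j)\qquad(i,j\in\mathbb N).$$

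By (v), all these values lie in $D$ and vertical neighbours respect $D_V$. Applying Lemma 6 $j$ times gives $f(x_1\cdot H^iV^jH)=t(i+1,j)$. So horizontal neighbours respect $D_H$.

For $m=|S|!$, every map $g:S\to S$ satisfies $g^{2m}=g^m$. Thus $t(2m,j)=t(m,j)$ and $t(i,2m)=t(i,m)$, and the restriction of $t$ to $\{m,\dots,2m-1\}^2$ tiles a torus. ∎

By Theorem 3, finite global satisfiability over $\Gamma_{X,Y}$ is r.e.-complete.

### 3.3 The decidability

**Lemma 8.** *Satisfiability of pairs $(\varphi,\psi)$ over the frames satisfying $\Gamma_{X,Y}$ is in 2ExpTime.*

*Proof.* Consider a tree with edges labelled by $\Sigma$ and a type $s(x)$ at each vertex $x$. Call it *good* if:

- every type contains $\varphi$, and the type of the root contains $\psi$;
- for each subformula $[c]\chi\notin s(x)$, some $c$-child $y$ of $x$ has $\chi\notin s(y)$;
- whenever $xR_cy$ holds in the closure, $s(x)/c\subseteq s(y)$.

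The unravelling of a model from a world satisfying $\psi$ is good, by Lemma 5(1). Conversely, the closure of a good tree satisfies $\Gamma_{X,Y}$, by Lemma 5(2). With the valuation read off the types, induction shows that a subformula holds at $x$ exactly when it belongs to $s(x)$. So it suffices to decide whether a good tree exists.

*Checking the added edges with a stack.* Let the label of a branch begin with the tokens $T_1T_2\dots$, and let $(x_i,y_i)$ be the last edge of $T_i$. In the closure, the $a$-predecessors of $y_k$ are exactly those $x_i$ with $i\le k$ for which $T_{i+1}\dots T_k$ is balanced.

A stack entry holds a tag ($X$, $Y$ or "other") and a set of subformulas. Initially there is one entry, with the tag "other" and the empty set. Step $i$ does the following.

1. Push an entry with the tag of $T_i$ and the set $s(x_i)/a$.
2. If the four topmost tags, read upwards, are $X,X,Y,Y$, remove these four entries and add $s(x_i)/a$ to the set in the new top entry.

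Let $E_i$ be the top entry after step $i$, where an entry keeps its identity when its set grows. We claim that, for $i\le k$,
$$E_i=E_k\iff T_{i+1}\dots T_k\text{ is balanced}.$$

If $E_i=E_k$, then steps $i+1,\dots,k$ remove all the entries they push and no others. Reading the removals backwards as insertions shows that the word is balanced.

For the converse, consider reading $XXYY$ from any stack. The first three tokens cause no removal, since the tags then end in $X$ or in $XY$. The fourth token removes the four new entries. So the sequence of entries is unchanged. By induction on the number of insertions, the same is true for every balanced word. This proves the claim.

Therefore, after step $k$, the top set is the union of the sets $s(x)/a$ over all $a$-predecessors $x$ of $y_k$ in the closure.

*The game.* The first player starts by choosing a type containing $\varphi$ and $\psi$. When the current type is $s$, the second player chooses a subformula $[c]\chi\notin s$. The first player answers with a type $s'\supseteq s/c$ that contains $\varphi$ but not $\chi$. If $c=a$, the stack is updated as above, and the first player loses unless $s'$ includes the top set.

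The plays consistent with a winning strategy of the first player form a good tree. Conversely, following a good tree is a winning strategy.

The control remembers the current type and the unfinished token, or just a flag if the latter is not a prefix of $X$ or $Y$. A stack update takes a constant number of auxiliary moves. For $n$ subformulas we thus get a pushdown safety game of size $2^{O(n)}$, and Theorem 4 applies. ∎

### 3.4 The lower bound

**Lemma 9.** *Global satisfiability over the frames satisfying $\Gamma_{X,Y}$ is 2ExpTime-hard, even for formulas of bounded modal depth.*

*Proof.* Fix an alternating exponential-space machine for a 2ExpTime-complete language, all of whose computations halt. On a given input, configurations are words of length $N=2^n$, where $n\ge2$ is polynomial in the length of the input. The symbol under the head carries the state.

Each configuration has successors numbered $0$ and $1$, and a halting configuration is its own successor. The *window* at position $j$ is the triple of symbols at $j-1,j,j+1$, with $\#$ beyond the ends. The $j$-th symbol of successor $i$ is a fixed function $\delta_i$ of this window.

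The machine accepts exactly when it has a *run*. This is a tree of non-rejecting configurations, rooted at the initial one, that includes both successors of each universal configuration and at least one successor of every other.

Put $L=YY$. We list configurations along $H$-steps and use $L$-steps to look back $N$ positions. Variables encode the following data at each world:

- flags *up*, *down*, *first* and *univ*, and a bit *choice*;
- an $n$-bit counter *cnt*;
- three windows *win*, *old* and *echo*.

An *up-successor* is an $R_H$-successor that is up. A *start* is a world that is up, is first and has $\mathit{cnt}=0$. Our formula states the following conditions.

- **(C1)** No world is both up and down. Every world has an $R_u$-successor that is up or down, for some possibly empty suffix $u$ of $H$ or $L$.
- **(C2)** Every up world has an up-successor, and all its up-successors have *cnt* incremented modulo $N$. If its counter is below $N-1$, they inherit *first*, *univ* and *choice*, and their *win* begins with the last two symbols of its *win*. If its counter is $N-1$, none of them is first, and if it also satisfies *univ*, both values of *choice* occur among them.
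- **(C3)** In an up world, *win* begins with $\#$ if $\mathit{cnt}=0$, and ends with $\#$ if $\mathit{cnt}=N-1$. Its middle symbol is symbol number *cnt* of the initial configuration if *first* holds, and is $\delta_{\mathit{choice}}(\mathit{old})$ otherwise. This symbol carries no rejecting state. If it carries a universal state, *univ* holds.
- **(C4)** If $x$ is up, every down $R_H$-successor of $x$ has $\mathit{echo}=\mathit{win}(x)$.
- **(C5)** Every up world that is not first has a down $R_L$-successor with $\mathit{cnt}=1$ and the same *old*. Every down world with $\mathit{cnt}<N-1$ has an $R_L$-successor, and all its $R_L$-successors are down, inherit *old* and have *cnt* incremented.
- **(C6)** Every down world with $\mathit{cnt}=N-1$ has $\mathit{echo}=\mathit{old}$ and has a start among its $R_H$-successors.

Windows range over a fixed finite set, and counters are incremented bit by bit. So the formula has polynomial length and bounded modal depth.

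*A model yields a run.* By (C1), (C2), (C5) and (C6), there is a start $v_0$. Let $v_0,v_1,\dots$ be any sequence of successive up-successors, and let $p\ge N$. Then $v_p$ is not first. By (C5) and (C6), a path labelled $L^{N-1}$ leads from $v_p$ to a down world $z$ with $\mathit{echo}(z)=\mathit{old}(v_p)$.

The word $H^{N-1}L^{N-1}$ is balanced and $H$ ends with $a$, so Lemma 5 gives $v_{p-N}R_Hz$. By (C4),
$$\mathit{old}(v_p)=\mathit{win}(v_{p-N}).$$
By (C2) and (C3), the consecutive blocks of $N$ worlds therefore spell a computation with no rejecting configuration. After a universal configuration, the sequence can be continued with either successor. Hence there is a run.

*A run yields a model.* Write each configuration of the run along $N$ up nodes joined by $H$-steps, each step consisting of two $X$-edges. Join the last of these nodes by an $H$-step to the beginning of each child configuration.

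To each up node outside the initial configuration, attach a path of $N-1$ $L$-steps, each ending in a down node. To the last down node attach, by an $H$-step, a fresh copy of the whole construction. Subdivide the resulting tree and take its closure. Give all variables except *echo* their intended values. Worlds in the interior of a step are neither up nor down.

We determine which edges the closure adds. A branch is labelled $H^{p_1}L^{N-1}H^{p_2}L^{N-1}\dots$ with all $p_i\ge N$, possibly ending in infinitely many copies of $H$. A nonempty balanced factor starts with $X$ and has the same even number of $X$'s and $Y$'s. None of its prefixes has an excess of $Y$'s. It cannot enter a second block of $X$'s, since the $X$'s would stay in excess from then on. So it is $H^jL^j$ with $1\le j\le N-1$.

It follows that down nodes acquire no new $R_L$-successors. The new $R_H$-successors of an up node are exactly the down nodes reached from it by tree paths labelled $H^{j+1}L^j$. In particular, no new up-successors appear.

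Each down node is thus an $R_H$-successor of exactly one up node. Let its *echo* be the *win* of that node. For the last down node attached to an up node $v$, that node lies $N$ steps before $v$, so $\mathit{echo}=\mathit{old}$. All of (C1)–(C6) now hold. ∎

Lemmas 7, 8 and 9 prove Theorem 1.

## 4 Sahlqvist logic that is decidable but finitely undecidable

We now encode the letters of $\Gamma_{X,Y}$ in one relation, using loops. To stay modally definable, the antecedent of a condition may demand that a world is irreflexive, but not that it is reflexive. We get around this by forbidding three irreflexive worlds in a row, except at a root. This forces the loops we need, and the exception provides a spy point.

### 4.1 The formula

Let $\mathit{spy}(x)$ abbreviate the following formula, with fresh variables $x'$ and $x''$:
$$xRx'\wedge x'Rx''\wedge\neg xRx\wedge\neg x'Rx'\wedge\neg x''Rx''.$$
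Put $J=\{2,5,8,10,13,15\}$. The sentence $\Phi$ is the conjunction of
$$\begin{aligned}
\Phi^{\rm root}&=\ yRx\wedge \mathit{spy}(x)\Rightarrow\bot,\\
\Phi^{\rm trans}&=\ \mathit{spy}(x)\wedge xRy\wedge yRz\Rightarrow xRz,\\
\Phi^{\rm chain}&=\ \bigwedge_{0\le i<17}x_iRx_{i+1}\ \wedge\bigwedge_{0\le i\le 17,\ i\notin J}\neg x_iRx_i\ \Rightarrow\ x_0Rx_{17}.
\end{aligned}$$

For distinct variables $q_i$, put
$$\eta_i=\Box q_i\wedge\neg q_i,\qquad \sigma=\eta_0\wedge\Diamond(\eta_1\wedge\Diamond\eta_2).$$
Let $\mu_{17}=\eta_{17}\wedge p$. For $i<17$, let $\mu_i=\Diamond\mu_{i+1}$ if $i\in J$, and $\mu_i=\eta_i\wedge\Diamond\mu_{i+1}$ otherwise. Define
$$\alpha=(\Diamond\sigma\to\bot)\wedge(\sigma\wedge\Diamond\Diamond p\to\Diamond p)\wedge(\mu_0\to\Diamond p).$$

**Lemma 10.** *The formula $\alpha$ is a Sahlqvist formula, and a frame validates it if and only if the frame satisfies $\Phi$.*

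*Proof.* The antecedents are built from variables, boxed variables and negated variables using $\wedge$ and $\Diamond$. The consequents are positive. So $\alpha$ is Sahlqvist.

The formula $\eta_i$ holds only at irreflexive worlds. Hence each conjunct of $\Phi$ makes the corresponding conjunct of $\alpha$ valid.

Conversely, take worlds violating a conjunct of $\Phi$. Make each relevant $q_i$ false exactly at the corresponding irreflexive world. For the second and third conjuncts, make $p$ true exactly at the target of the missing edge. This refutes the corresponding conjunct of $\alpha$. ∎

A world is a *spy* if it starts a path of three irreflexive worlds. A frame without spies is *plain*. The *split* of a frame labels each edge $a$, $b$ or $r$, according to whether two, one or none of its ends are irreflexive. Thus a frame is plain exactly when its split has no path labelled $aa$.

For the rest of this section,
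$$\Sigma=\{a,b,r\},\qquad X=bba,\qquad Y=bbbba.$$

**Lemma 11.**

1. *A plain frame satisfies $\Phi$ if and only if its split satisfies $\Gamma_{X,Y}$.*
2. *Take a possibly empty disjoint union of plain frames satisfying $\Phi$, and add an irreflexive root with edges to all the old worlds. The result satisfies $\Phi$.*

*Proof.* (1) The first two conjuncts of $\Phi$ hold vacuously. A path $x_0\dots x_{17}$ is labelled $aXXYY$ exactly when its reflexive worlds are those with indices in $J$. Each index in $J$ directly follows or directly precedes two consecutive indices outside $J$. So in a plain frame, irreflexivity outside $J$ implies reflexivity on $J$. The antecedents of $\Phi^{\rm chain}$ and $\Gamma_{X,Y}$ therefore describe the same paths. Their consequents agree because $x_0$ and $x_{17}$ are irreflexive.

(2) The root is the only possible spy, and it has no predecessor. A path of positive length that involves the root starts there and ends in an old world, which the root sees. ∎

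### 4.2 The decidability

**Lemma 12.** *Local and global satisfiability over the frames satisfying $\Phi$ are in 2ExpTime.*

*Proof.* Call a pair *plainly satisfiable* if it is satisfiable over the plain frames satisfying $\Phi$. We first decide this property. Take a fresh variable $\iota$, and put
$$\theta=[aa]\bot\wedge\big(\iota\to[a]\iota\wedge[b]\neg\iota\wedge[r]\bot\big)\wedge\big(\neg\iota\to[a]\bot\wedge[b]\iota\wedge[r]\neg\iota\big).$$
Let the translation $\dagger$ fix variables, commute with the Boolean connectives, and satisfy
$$(\Box\chi)^\dagger=[a]\chi^\dagger\wedge[b]\chi^\dagger\wedge[r]\chi^\dagger\wedge(\iota\vee\chi^\dagger).$$
It increases the number of distinct subformulas only linearly. We claim that $(\varphi,\psi)$ is plainly satisfiable if and only if $(\theta\wedge\varphi^\dagger,\psi^\dagger)$ is satisfiable over $\Gamma_{X,Y}$.

From left to right, take the split and make $\iota$ true at the irreflexive worlds. From right to left, let $R$ be the union of the three relations, with loops added at the worlds satisfying $\neg\iota$. By $\theta$, the irreflexive worlds are exactly those satisfying $\iota$, and the split of $R$ has the original relations $R_a$ and $R_b$. So the frame is plain.

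In both directions, $\chi$ and $\chi^\dagger$ hold at the same worlds, and Lemma 11(1) transfers the frame condition. This proves the claim. By Lemma 8, plain satisfiability is in 2ExpTime.

*Global satisfiability.* A model without edges is plain. In any other model, the worlds having a predecessor form a generated substructure, which is plain by $\Phi^{\rm root}$. So $\varphi$ is globally satisfiable exactly when $(\varphi,\top)$ is plainly satisfiable.

*Local satisfiability.* We claim that $\psi$ is locally satisfiable exactly when one of the following holds:

- $(\top,\psi)$ is plainly satisfiable;
- there is a type $s$ containing $\psi$ such that $\big(\bigwedge_{\Box\xi\in s}\xi,\ \neg\chi\big)$ is plainly satisfiable for every subformula $\Box\chi\notin s$.

Suppose that $\psi$ holds at $x$ in a model generated by $x$. If $x$ is not a spy, the model is plain. Otherwise $x$ has no predecessor, and by $\Phi^{\rm trans}$ it sees all the other worlds. These form a plain generated substructure, so the type of $x$ meets the second condition.

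Conversely, the first condition gives a model directly. Under the second, apply Lemma 11(2) to the witnessing models and take the valuation at the root from $s$. By induction on subformulas, the root has type $s$.

Testing the two conditions takes exponentially many calls to a 2ExpTime procedure, each on an input with linearly many subformulas. ∎

### 4.3 The undecidability and the lower bound

**Lemma 13.** *Over the frames satisfying $\Phi$, local and global satisfiability are 2ExpTime-hard, and their finite versions are r.e.-hard.*

*Proof.* Let $\varphi$ be a formula produced by the reduction of Lemma 7 or Lemma 9. It uses only the letters $a$ and $b$. Take fresh variables $\iota$ and $q$, and translate boxes by
$$([a]\chi)^\ddagger=\iota\to\Box(\iota\to\chi^\ddagger),$$
$$([b]\chi)^\ddagger=\big(\iota\to\Box(\neg\iota\to\chi^\ddagger)\big)\wedge\big(\neg\iota\to\Box(\iota\to\chi^\ddagger)\big).$$
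Put
$$\varphi'=\varphi^\ddagger\wedge\big(\iota\wedge q\to\Box\neg(\iota\wedge q)\big)\wedge\big(\iota\wedge\neg q\to\Box\neg(\iota\wedge\neg q)\big).$$
Since $\varphi$ has bounded modal depth, $\varphi'$ has polynomial length.

*Global satisfiability.* Suppose that $\varphi'$ holds globally in a structure satisfying $\Phi$. Then every world satisfying $\iota$ is irreflexive. Let $R_a$ consist of the edges with $\iota$ at both ends, and $R_b$ of the edges with $\iota$ at exactly one end. Let $R_r$ be empty.

A path labelled $aXXYY$ has $\iota$ at all indices outside $J$. By $\Phi^{\rm chain}$ its ends are joined by an edge, which belongs to $R_a$. So we obtain a global model of $\varphi$ that satisfies $\Gamma_{X,Y}$ and has the same worlds.

Conversely, for a positive instance take the model of $\varphi$ built in Lemma 7 or Lemma 9. It is a subdivision or the closure of one. Make $q$ true exactly at the nodes. Make $\iota$ false exactly at the first inner world of each $X$-path and at the first and third inner worlds of each $Y$-path.

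Every $a$-edge, including those added by the closure, now leads from a world satisfying $\iota\wedge\neg q$ to one satisfying $\iota\wedge q$. Every $b$-edge has $\iota$ at exactly one end. Forget the labels and add loops where $\iota$ fails. The result is a plain global model of $\varphi'$, and it satisfies $\Phi$ by Lemma 11(1).

*Local satisfiability.* Use $\sigma\wedge\Box\varphi'$, where the variables of $\sigma$ are fresh. If this formula holds at $x$, then $x$ is a spy. By $\Phi^{\rm trans}$, the successors of $x$ form a nonempty generated substructure, in which $\varphi'$ holds globally.

Conversely, add a root to the plain model above, as in Lemma 11(2). That model has an edge between irreflexive worlds, so the root is a spy. We can then make $\sigma$ true at the root, as in Lemma 10.

All these constructions preserve finiteness, so both reductions carry over. ∎

Lemmas 10, 12 and 13 give the three items of Theorem 2. By Sahlqvist's theorem [1], $\mathbf K\oplus\alpha$ is canonical and consists exactly of the formulas valid in the frames of $\alpha$. It is therefore decidable. Validity in its finite frames is co-r.e.-complete, and hence not recursively enumerable. This completes the proof of Theorem 2.

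## 5 Conclusion and future work

One chain clause suffices to make global satisfiability decidable and finite global satisfiability undecidable. With a few more clauses, the local separation also holds within Horn logic.

**Proposition 14.** *Let $\Gamma'$ be the conjunction of $\Gamma$ and the following Horn clauses, for $c\in\{a,b\}$:*
$$yR_cx\wedge xR_bx'\wedge x'R_bx''\Rightarrow\bot,$$
$$xR_bx'\wedge x'R_bx''\wedge xR_ay\wedge yR_cz\Rightarrow xR_az.$$
*For bimodal logic over the frames satisfying $\Gamma'$, local satisfiability is 2ExpTime-complete and finite local satisfiability is r.e.-complete.*

*Proof.* Put $\nu=[bb]\bot$. In structures where $\nu$ holds globally, $\Gamma'$ and $\Gamma$ are equivalent. In a model of $\Gamma'$ generated by $x$, only $x$ can violate $\nu$. If it does, it has no predecessor, and the set of its $a$-successors is closed under both relations.

Hence, if $\psi$ is locally satisfiable over $\Gamma'$, then either $(\nu,\psi)$ is satisfiable over $\Gamma$, or there is a type $s$ containing $\psi$ for which all the following pairs are satisfiable over $\Gamma$:

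- $(\nu\wedge\bigwedge s/a,\ \neg\chi)$, for each subformula $[a]\chi\notin s$;
- $(\nu,\ \neg\chi\wedge\bigwedge s/b)$, for each subformula $[b]\chi\notin s$.

The converse is clear in the first case. In the second, take the disjoint union of the witnessing models and add a root with the valuation given by $s$. Give it $a$-edges to all worlds of the models of the first kind, and a $b$-edge to the witness in each model of the second kind. The result satisfies $\Gamma'$, and the root has type $s$. Lemma 8 now gives the upper bound.

For the lower bounds, replace the formula $\varphi$ of Lemma 7 or Lemma 9 by $\neg\nu\wedge\langle a\rangle\top\wedge[a]\varphi$. If this holds at $x$, the $a$-successors of $x$ form a global model of $\varphi$ satisfying $\Gamma$.

Conversely, for $X=a$ and $Y=ba$, the models built in those lemmas satisfy $\nu$ globally. Add a root with $a$-edges to all their worlds and a $bb$-path through two new worlds. The result satisfies $\Gamma'$, and the new formula holds at the root. Both constructions preserve finiteness. ∎

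We leave three questions open.

*Question 1.* The body of $\Gamma$ has seven atoms. What is the shortest chain clause with decidable global satisfiability and undecidable finite global satisfiability?

*Question 2.* Can a single Horn clause give this separation for local satisfiability?

*Question 3.* Is there a finite set of chain clauses with undecidable global satisfiability and decidable finite global satisfiability?
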